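# Rates of uniform approximation of single-input fuzzy systems with a pruned rule base

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel fuzzy system has one rule for each training pair. We ask how accurate it can be made by discarding rules and choosing the common width. The data are $k$ noiseless random samples on an interval, with density bounded above and below. The error is the worst uniform error on an interior subinterval, over targets with bounded Lipschitz derivative. Its best almost sure order is $k^{-4/3}$ for triangular, parabolic and trapezoidal sets, $(\log k/k)^{3/2}$ for Laplace sets, and $(\log k)^3/k^2$ for Gaussian sets. For quadratic spline sets we obtain $k^{-3/2}$ up to a logarithmic factor. A band-limited shape attains $(\log k/k)^2$, which no method can improve.

## 1. Introduction

The simplest way to build a fuzzy system from data is to turn each pair $(x_i,f(x_i))$ into a rule whose if-part is a translate of one scaled kernel. Long [1] studied these systems with random inputs. For targets of smoothness $\alpha$ he gave the uniform rate $(\log k/k)^{\alpha/(2+2\alpha)}$, and he examined six shapes of the kernel. All six receive the same rate, although experiments such as those of Mitaim and Kosko [2] suggest that shape matters.

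In practice rule bases are often pruned to make them smaller (see [3]). We ask whether pruning can also improve the *order* of approximation. No rule may be moved, weighted or given a new consequent.

It can, and the best order then depends on the shape. We consider one input, noiseless data, a density bounded above and below, and the worst error on an interior interval over a Hölder ball with $1<\alpha\le2$. With all rules kept and deterministic widths, none of the six shapes reaches the order $1/k$. After pruning, all six beat it by a power of $k$. We find the exact order for five of them, and the exact exponent for the spline. One selection serves all targets in the upper bounds, while the lower bounds allow the selection to depend on the target.

The closest earlier work is of three kinds.

* Bauer et al. [4] obtained the optimal uniform rate $(\log k/k)^\alpha$ for unrestricted estimates from noiseless random data. We reach it by pruning alone, with a seventh shape.
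* Gong, Choi and Dwivedi [5] thin the same kernel averages, with noisy data, to save computation. Their thinned estimate imitates the full one rather than improving its rate.
* Deleting random points is known to reduce discrepancy [6, 7, 8]. The discrepancy of $k$ points is at least $1/(2k)$, so finer cancellation is needed here.

Our proofs borrow three ideas: Lueker's growth argument for random subset sums [9] (see [10] for several dimensions), error feedback from sigma-delta quantization [11], and the decomposition of a sparse random set into isolated islands, which goes back to Gács (see [12]).

Section 2 fixes the notation. Section 3 selects a very evenly distributed rule base. Section 4 proves the upper and lower rates, Section 5 applies them to the individual shapes, and Section 6 concludes.

## 2. Preliminaries

Let $I=[-1,1]$ and $U=[-b,b]$, where $0<b<1$. The inputs $x_1,x_2,\dots$ are independent, with a density $h$ on $I$ satisfying $0<h_0\le h\le h_1$. Fix $1<\alpha\le2$ and put
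$$W_\alpha=\{f\in C^1(I):\ |f'|\le1,\ |f'(x)-f'(y)|\le|x-y|^{\alpha-1}\}.$$

A membership function $\chi\ge0$ is assumed even, continuous and nonincreasing on $[0,\infty)$, with $\chi(0)>0$. For a set $\mathcal R\subset\{1,\dots,k\}$ of retained rules and a width $\sigma>0$, the fuzzy system is
$$F_{\mathcal R,\sigma}f(x)=\frac{\sum_{i\in\mathcal R}\chi((x-x_i)/\sigma)f(x_i)}{\sum_{i\in\mathcal R}\chi((x-x_i)/\sigma)}.\tag{1}$$
We write $\|\cdot\|_J$ for the supremum norm on $J$. The error is infinite if the denominator vanishes somewhere on $U$.

**Definition 1.** The best errors after pruning are
$$E_k^+(\chi)=\inf_{\mathcal R,\sigma}\sup_{f\in W_\alpha}\|F_{\mathcal R,\sigma}f-f\|_U,\qquad E_k^-(\chi)=\sup_{f\in W_\alpha}\inf_{\mathcal R,\sigma}\|F_{\mathcal R,\sigma}f-f\|_U .$$

Clearly $E_k^-\le E_k^+$. The restriction to $U$ is necessary: for $f(x)=x$, the error at $1$ is at least $1-\max x_i$.

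The shapes of [1] are
$$\chi_T=(1-|u|)_+,\quad \chi_P=\tfrac34(1-u^2)_+,\quad \chi_H=\min\{1,(2-2|u|)_+\},\quad \chi_L=\tfrac12e^{-|u|},\quad \chi_G=e^{-u^2/2},$$
and the spline $\chi_S$, equal to $1-\frac89u^2$ for $|u|\le\frac34$ and to $\frac89(\frac32-|u|)_+^2$ otherwise. We add
$$\chi_B(u)=\int_{|u|}^\infty t^{-5}\sin^6t\,dt .$$
This function is $O(u^{-4})$, and its Fourier transform vanishes outside $[-6,6]$.

Put $\psi(u)=u\chi(u)$, and let $D$ denote the distributional derivative.

**Definition 2.** A compactly supported, piecewise polynomial $\chi$ has *order* $r\ge2$ if
$$D^r\psi=\sum_{l=1}^pc_l\delta_{a_l}+\psi_r,$$
where $p\ge1$, $a_1<\dots<a_p$, all $c_l\ne0$, and $\psi_r$ is a piecewise polynomial function.

For $n=0,1,2$ set
$$\Sigma_n(x)=\sum_{i\in\mathcal R}\Big(\frac{x-x_i}\sigma\Big)^n\chi\Big(\frac{x-x_i}\sigma\Big).$$
Taylor's formula and Jensen's inequality give, for $f\in W_\alpha$,
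$$|F_{\mathcal R,\sigma}f-f|\le\sigma|\Sigma_1|/\Sigma_0+\sigma^\alpha(\Sigma_2/\Sigma_0)^{\alpha/2}.\tag{2}$$

Below, $c$ and $C$ are positive nonrandom constants that may depend on $\chi,\alpha,b,h_0,h_1$. *Eventually* means almost surely for all large $k$. Put $\ell_k=\log k/(4h_1k)$.

**Lemma 1.** *(i) Eventually $[b/2,3b/4]$ contains a closed interval of length $\ell_k$ without sample points.*

*(ii) Eventually every interval of length $t\ge\ell_k$ contains at most $Ckt$ sample points.*

*(iii) The first $k$ inputs can be coupled with a homogeneous Poisson process on $I$, of any mean size at most $h_0k/2$, so that they contain it with probability at least $1-2e^{-ck}$.*

**Proof.** For (i), take $ck/\log k$ disjoint intervals of length $\ell_k$. Each is empty with probability at least $k^{-1/2}$. Multinomial counts are negatively associated, so all are occupied with probability at most $\exp(-c\sqrt k/\log k)$, which is summable.

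Part (ii) follows from Chernoff's bound on a grid of mesh $\ell_k$.

For (iii), write $h$ as a mixture in which the uniform law has weight $2h_0$. Outside exponentially unlikely events, at least $h_0k$ inputs come from the uniform component and the Poisson process needs at most $h_0k$. ∎

We use the pointwise Remez inequality of Erdélyi [13] in the following form. *If a real polynomial of degree at most $n$ is bounded by $1$ on $I$ outside a set of measure $s\le1$, then it is bounded by $e^{Cns}$ on $I^0=[-\frac12,\frac12]$, with $C$ absolute.*

Finally, fix an even real Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $[-2,2]$.

## 3. Approximation property of pruned rule bases

By (2), we need a rule base for which $\Sigma_1$ is small. We first show that a group of random points can make very precise small corrections.

**Definition 3.** A finite subset $X$ of an interval $J$ is an *$(n,N)$-corrector* if it has a subset, with counting measure $\beta$ called the *base*, with the following property. For every measurable $v$ supported in the middle half of $J$ with $|v|\le n^{-4}$, some subset of $X$ has counting measure $\beta+D(v+\rho)$, where $\rho$ is supported in $J$ and
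$$\Big|\int g\rho\Big|\le6N|J|\Big(e^{-N/(8n)}\|g\|_J+\frac{(|J|/2)^n}{n!}\|g^{(n)}\|_J\Big)\tag{3}$$
for all smooth $g$.

**Lemma 2.** *There are absolute integers $n_0\ge16$ and $C_0\ge8$ with the following property. If $n\ge n_0$ and $N\ge C_0n^2$, a homogeneous Poisson process on $J$ of mean size $16N$ is an $(n,N)$-corrector with probability at least $1-3e^{-N/n}$.*

**Proof.** By scaling, take $J=I$. With probability at least $1-e^{-2N}$ we can extract $4N$ pairs $(s_i,t_i)$ of independent uniform points.

Let $\mathcal H\subset L^2(I)$ be the real polynomials of degree less than $n$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Put
$$\iota_i=1_{[s_i,\infty)}-1_{[t_i,\infty)},\qquad X_i=\Pi\iota_i .$$
Choosing $s_i$ instead of $t_i$ adds $D\iota_i$ to a counting measure. We therefore study the subset sums of the $X_i$.

*Step 1: the characteristic function.* For $g\in\mathcal H$ with primitive $G$,
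$$\varphi(g):=\mathbb Ee^{\mathrm i\langle g,X_1\rangle}=\Big|\frac12\int_Ie^{\mathrm iG}\Big|^2 .$$
Let $E_g=\{t\in I:|g(t)|\le n^2\}$ and $\theta(g)=1-|E_g|/2$. The complement of $E_g$ splits into at most $2n$ intervals on which $g$ is monotone. By van der Corput's lemma, the integral of $e^{\mathrm iG}$ over each has modulus at most $4/n^2$. Hence $\sqrt\varphi\le1-\theta+4/n$, and
$$\varphi\le1-\theta/2\quad\text{whenever }\theta\ge8/n.\tag{4}$$

We also have
$$\int_{\mathcal H}(1-\theta(g))^{n^2}dg\le(4en^2)^n.\tag{5}$$
To see this, let $\Delta(t)=\det(p_i(t_j))$, where the $p_i$ are the first $n$ orthonormal Legendre polynomials. Since $\int_{I^n}\Delta^2=n!$, and $|\Delta|\le n^n$ by Hadamard's inequality, we get $\int_{I^n}|\Delta|\ge e^{-n}$.

The determinant $\Delta$ is a multiple of the Vandermonde product. The map $t\mapsto|E_g\cap[-1,t]|$ preserves measure on $E_g$ and does not increase distances. Therefore
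$$\int_{E_g^n}|\Delta|\ge(1-\theta(g))^{n(n+1)/2}e^{-n}.$$
For distinct $t_1,\dots,t_n$, the set $\{g:t\in E_g^n\}$ has volume $(2n^2)^n/|\Delta(t)|$. Integrating over $g$ and applying Fubini's theorem proves (5).

*Step 2: an initial volume bound.* Put $\eta=e^{-N/(8n)}$. Let $A_i$ be the union of the cubes of side $\eta$ centred at the subset sums of $X_1,\dots,X_i$.

Add a uniform point of the centred cube to a uniformly chosen subset sum of $X_1,\dots,X_N$. The resulting density $w$ is supported in $A_N$, so $|A_N|^{-1}\le\|w\|_2^2$. If $\kappa$ is the uniform density on the cube, then
$$\mathbb E|\hat w|^2=|\hat\kappa|^2\Big(\frac{1+\varphi}2\Big)^N\le|\hat\kappa|^2\big(e^{16n}(1-\theta)^{n^2}+e^{-N/8}\big).$$
For the inequality, use (4) and treat the ranges $\theta\le8/n$, $8/n<\theta\le\frac12$ and $\theta>\frac12$ separately. Plancherel's theorem and (5) now give, for large $n_0$,
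$$\mathbb E|A_N|^{-1}\le e^{16n}(4en^2)^n+e^{-N/8}\eta^{-n}\le n^{3n}.\tag{6}$$

*Step 3: growth.* Let $Y$ be the centred Gaussian vector in $\mathcal H$ with characteristic function
$$\Gamma(g)=\exp\big(-\tfrac12n^{-8}\|g\|_{L^2(I^0)}^2\big).$$
Call a set $A$ *thick* if $\mathbb P(z+Y\in A)\ge0.9$ for some $z\in A$. Supersets of thick sets are thick.

If $\|g\|_{L^2(I^0)}\le n^3$, then $1-\Gamma\le n^{-2}$. Otherwise the Remez inequality, applied to $g/n^2$, gives $\theta\ge c\log n/n$. By (4), in both cases
$$1-\varphi\ge a(1-\Gamma-n^{-2}),\qquad a=c\log n/n.$$
Integrate this against $|\widehat{1_{A_i}}|^2$ and use $A_{i+1}=A_i\cup(A_i+X_{i+1})$. If $A_i$ is not thick, the relative increase $y=|A_{i+1}|/|A_i|-1\in[0,1]$ has conditional mean at least $a/20$.

Since $1/(1+y)\le1-y/2$, (6) yields
$$\mathbb E\big[|A_{2N}|^{-1};\ A_{2N}\text{ not thick}\big]\le n^{3n}e^{-aN/40}.$$
Also $|A_{2N}|\le(8N)^n$, because $\|X_i\|_2\le\sqrt2$. Thus $A_{2N}$ fails to be thick with probability at most
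$$(8Nn^3)^ne^{-aN/40}\le e^{-N/n},$$
provided $n_0$ and $C_0$ are large.

*Step 4: all targets.* Apply Step 3 to both halves of the $4N$ pairs. We obtain thick sets $A',A''$ with corresponding points $z',z''$.

For $v$ as in Definition 3, $|\langle g,\Pi v\rangle|\le n^{-4}\|g\|_{L^2(I^0)}$. So $\Pi v$ shifts $Y$ by at most one standard deviation, and the laws of $Y$ and $Y+\Pi v$ are within $\frac12$ in total variation. The events $z'+Y+\Pi v\in A'$ and $z''-Y\in A''$ thus have probabilities at least $0.4$ and $0.9$. They intersect, so $z'+z''+\Pi v\in A'+A''$.

Hence there are index sets $T_0$ and $T$, with $T_0$ independent of $v$, such that
$$\rho=\sum_T\iota_i-\sum_{T_0}\iota_i-v$$
satisfies $\|\Pi\rho\|_2\le2\sqrt n\,\eta$ and $|\rho|\le4N+1$. For the base, choose $s_i$ when $i\in T_0$ and $t_i$ otherwise. Splitting $g$ into its Taylor polynomial of degree $n-1$ and the remainder gives (3). ∎

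Next we work on a circle $\mathbb R/P\mathbb Z$ of integer length, with cells $J_j=[j,j+1)$. Fix $\xi_0\in(0,e^{-2}]$ with $6\xi_0\|\phi'\|_1\le1$, and put $\Phi(x)=\xi_0\phi(\xi_0x)$.

Write $\nu\equiv\nu'$ if two signed measures have the same Fourier coefficients at all frequencies $\xi\in(2\pi/P)\mathbb Z$ with $|\xi|\le\xi_0$. Thus $\Phi*\nu\equiv\nu$. Put $\|\nu\|_*=\max_j|\nu|(J_j)$.

**Lemma 3.** *Given probability measures $m_j$ on $J_j$ and a signed measure $\nu$, there are numbers $w_j$ with $\sum w_jm_j\equiv\nu$ and $|w_j-\nu(J_j)|\le\frac12\|\nu\|_*$.*

**Proof.** Put $V\nu=\Phi*(\nu-\sum\nu(J_j)m_j)$. The measure in brackets has mass zero on each cell, so
$$\|V\nu\|_*\le2\|\Phi'\|_1\|\nu\|_*\le\tfrac13\|\nu\|_*.$$
Iterate $\nu\equiv\sum\nu(J_j)m_j+V\nu$ and take $w_j=\sum_{s\ge0}(V^s\nu)(J_j)$. ∎

**Theorem 4.** *There is $c>0$ such that, with $M=\lfloor ck/\log k\rfloor$, eventually some nonempty $\mathcal R$ satisfies*
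$$\Big|\sum_{j\in\mathcal R}e^{\mathrm i\pi mx_j}\Big|\le k^{-5}\qquad(1\le|m|\le M).$$

**Proof.** Fix an integer $K\ge\max(C_0,6n_0)$. Let $d$ be the least integer with $q:=d^3\ge7\log k$, and put $B=64Kq$. Let $P$ be the largest multiple of $q$ with $17BP\le h_0k/2$, so that $P\asymp k/\log k$.

Rescale $I$ to the circle $\mathbb R/P\mathbb Z$. By Lemma 1(iii), we may suppose that the sample contains the following independent Poisson processes, of total intensity at most $17B$.

* *Large groups.* Each interval of length $2q$ centred at a multiple of $q$ carries one process of mean size $16Kq^2$.
* *Small groups.* Each cell is divided into $d$ equal intervals. Each interval carries $d$ processes of mean size $16Kd$.
* *The bulk.* This has intensity $16B$ on the whole circle.

Outside an event of probability $O(Pe^{-q})$, every large group is a $(q,Kq^2)$-corrector, and every cell contains at most $B$ group points, at least $8B$ bulk points, and at least $d^2/2$ small groups that are $(n_0,Kd)$-correctors. This follows from Lemma 2 and Chernoff's bound. For the last assertion, each small group fails with probability at most $e^{-4d}$, and $2^{d^2}e^{-2d^3}\le e^{-q}$.

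These failure probabilities are summable in $k$. On the remaining event we select points in three stages.

*First stage.* Select the bases of all the correctors, with total counting measure $\beta$. Apply Lemma 3 to $5B\,dx-\beta$, with $m_j$ uniform on the bulk points of $J_j$. Then $B\le w_j\le8B$. So $\mu^*=\sum w_jm_j$ has atoms of mass at most $1$, and its total mass is an integer.

Let $u(x)$ be the fractional part of $\mu^*([0,x])$. Then $\mu^*-Du$ is the counting measure of a set of bulk points, which we select. The selected measure is now $\equiv5B\,dx-Du$.

*Second stage.* Apply Lemma 3 to $u\,dx$, with $m_j$ the average of the uniform laws on the middle halves of the small correctors in $J_j$. This gives $u\equiv\sum v$, with one function $v$ for each small corrector and $|v|\le8/d\le n_0^{-4}$.

Switch each small corrector to the subset that corresponds to its $v$. The selected measure becomes $\equiv5B\,dx+Dv^*$, where $v^*=\Phi*\sum\rho$. By (3) and the rapid decay of $\Phi$ and its derivatives,
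$$|v^*|\le Cd^2\big(e^{-Kd/(8n_0)}+d^{-n_0}\big)\le q^{-4}.$$

*Third stage.* The middle halves of the large correctors tile the circle. Switch each one using the restriction of $-v^*$ to its middle half. The selected measure becomes $\equiv5B\,dx+D\sum\rho$, with the sum now over the large correctors.

For $0<|\xi|\le\xi_0$ we have $(q|\xi|)^q/q!\le e^{-q}$. By (3), the Fourier coefficient at $\xi$ is at most $24Kq^2Pe^{-q}\le k^{-5}$. Scaling back proves the claim. ∎

## 4. The uniform approximation rates of pruned fuzzy systems

The upper bounds come from two constructions.

1. The rule base of Theorem 4 does not depend on the shape. It gives Theorem 5.
2. For kernels of order $2$, an almost periodic rule base makes the effects of large gaps cancel. It removes the logarithm and gives Theorem 6.

The lower bounds follow in Theorem 8.

**Theorem 5.** *Under the assumptions of Section 2, the following hold eventually.*

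1. *If $\chi$ has order $r$, or if $\chi=\chi_L$ and $r=3$, then $E_k^+(\chi)\le C(\log k/k)^{r\alpha/(r+\alpha-1)}$.*
2. *$E_k^+(\chi_G)\le C((\log k)^{3/2}/k)^\alpha$.*
3. *$E_k^+(\chi_B)\le C(\log k/k)^\alpha$.*

**Proof.** Take $\mathcal R$ from Theorem 4 and put
$$\mu=\frac2{|\mathcal R|}\sum_{i\in\mathcal R}\sum_{l\in\mathbb Z}\delta_{x_i+2l},\qquad g_\sigma=\sigma^{-1}g(\cdot/\sigma).$$
All the kernels are $O(u^{-4})$. Hence, on $U$,
$$\frac{2\Sigma_n}{\sigma|\mathcal R|}=(u^n\chi)_\sigma*\mu+O(\sigma^{3-n}).\tag{7}$$

Testing $\mu$ against the Fejér kernel of order $M$ shows that intervals of length $1/M$ have mass at most $C/M$. Also $\phi_{1/M}*\mu=1+O(k^{-4})$.

All moments of $\delta_0-\phi$ vanish, so $\delta_0-\phi=D^r\kappa$ with $\kappa$ bounded and rapidly decreasing. Therefore
$$\mu=\phi_{1/M}*\mu+M^{-r}D^r(\kappa_{1/M}*\mu),\qquad|\kappa_{1/M}*\mu|\le C.$$
For $g=u^n\chi$, whenever $D^rg$ is a finite measure, this gives
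$$\Big|g_\sigma*\mu-\int g\Big|\le C(M\sigma)^{-r}+Ck^{-4}.\tag{8}$$

Suppose that $\sigma\to0$ and that $M\sigma$ exceeds a large constant. Then (7) and (8), with $r=1$, give $\Sigma_0\ge c\sigma|\mathcal R|$ and $\Sigma_2\le C\Sigma_0$. By (2),
$$E_k^+\le C\sigma\|\psi_\sigma*\mu\|_U+C\sigma^\alpha.$$

In case 1, apply (8) to $\psi$, whose integral is zero, and take $\sigma=M^{-r/(r+\alpha-1)}$.

In the other cases, the Fourier series of $\mu$ gives
$$|\psi_\sigma*\mu|\le Ck^{-4}+\sum_{|m|>M}|\hat\psi(\pi m\sigma)|.$$
For $\chi_G$, take $\sigma=\sqrt{\log k}/M$, which makes the sum $O(k^{-3})$. For $\chi_B$, take $\sigma=C/M$, which makes it zero. ∎

**Theorem 6.** *Under the assumptions of Section 2, let $\chi$ have order $2$ with all $a_l$ rational. Then eventually $E_k^+(\chi)\le Ck^{-2\alpha/(1+\alpha)}$.*

**Proof.** Stretch $I$ by $\Lambda=h_0k/(4K)$, where $K$ is a large constant. By Lemma 1(iii), we may suppose that the sample contains a Poisson process of intensity $K$. Put
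$$L_0=T_0=1,\quad L_{s+1}=2^{s+7}L_s,\quad T_{s+1}=L_{s+1}^2T_s,\quad Q_s=[-L_s,L_s]\times[-T_s,T_s].$$
Let $s^*$ be least with $2^{s^*}\ge3\log k$, and put $L=L_{s^*}=k^{o(1)}$.

Choose a multiple $\tau$ of $L$ with $\tau\asymp k^{(\alpha-1)/(\alpha+1)}$. The intervals $[j\tau,(j+1)\tau)$ inside $\Lambda I$ are called *rows*. We identify the point $j\tau+t$ of row $j$ with $(t,j)$.

*Step 1: obstacles.* Call a site $(i,j)$ in a row *bad* if one of the ten equal parts of its cell $[j\tau+i,j\tau+i+1)$ has no Poisson point. Sites are bad independently, with probability at most $10e^{-K/10}$. Let $Z_0$ be the set of bad sites, and put
$$Z_{s+1}=\{z\in Z_s:\ z'-z\in3Q_{s+1}\setminus8Q_s\text{ for some }z'\in Z_s\}.$$
By induction, the event $z\in Z_s$ depends only on the sites in $z+4Q_s$. Thus $p_s=\sup_z\mathbb P(z\in Z_s)$ satisfies
$$p_{s+1}\le49L_{s+1}T_{s+1}p_s^2.$$
The series $\sum2^{-s}\log(49L_sT_s)$ converges, so $p_s\le e^{-2^s}$ for large $K$. Hence $Z_{s^*}$ is empty outside an event of probability $O(k^{-2})$.

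In $Z_s\setminus Z_{s+1}$, choose a maximal family of *centres* whose differences lie outside $8Q_s$. By the definition of $Z_{s+1}$, these differences also lie outside $3Q_{s+1}$. The boxes $z+9Q_s$ about the centres are the *obstacles of rank $s$*. Together, the obstacles cover all bad cells.

*Step 2: moving containers.* A *container of rank $s$* is a half-open interval of length $L_s$ whose position depends on the row. Those of rank $s^*$ are fixed and partition $[0,\tau)$.

By downward induction, we place $2^{s+7}-42$ disjoint containers of rank $s$ inside each container of rank $s+1$. They will be symmetric about their parent's midpoint, avoid the obstacles of rank $s$, and move at most $L_{s+1}/T_{s+1}$ per row relative to their parent.

Summing the relative speeds shows that a parent of rank $s+1$ moves at most $1$ in $4T_{s+1}$ rows. Suppose that it meets two obstacles of rank $s$ whose centres are at most $3T_{s+1}$ rows apart. Their horizontal distance is then at most $L_{s+1}+18L_s+1\le3L_{s+1}$, contrary to Step 1. So the obstacles that it meets are separated by at least $T_{s+1}$ rows.

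Divide the parent into $2^{s+7}$ slots of length $L_s$. An obstacle meets at most $21$ slots during all the rows that it occupies. For these rows, leave empty $21$ mirror pairs of slots that include those slots, and put the children in the others.

Between consecutive obstacles, interpolate the ordered positions linearly. This preserves disjointness, containment and symmetry, and respects the speed bound. Before the first obstacle and after the last, keep the relative positions fixed. If the parent meets no obstacle, use any fixed symmetric choice of slots. This completes the induction.

*Step 3: almost periodicity.* The containers of rank $0$ meet no bad cell. Let $\nu$ be the counting measure of their midpoints. Each top container holds $\lambda L$ midpoints, where
$$\lambda=\prod_{s<s^*}(1-42\cdot2^{-s-7})\ge\tfrac13.$$
On each top container, $\nu-\lambda\,dx$ has zero mass and zero first moment. So $\nu-\lambda\,dx=D^2u$ on the union of the rows, where $u$ and $u'$ vanish at the ends of the top containers and $|u|\le L^2$. Set $u=0$ outside the rows.

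Let $z_1(j)<z_2(j)<\dots$ be the midpoints in one top container in row $j$. Each is a constant plus the offsets of its ancestors within their parents. In an initial sum $\sum_{m\le n}z_m(j)$, the offsets of rank $s$ cancel over every complete parent, and at most $L_{s+1}$ of them remain. From one row to the next, this sum therefore changes by at most $\sum_sL_{s+1}^2/T_{s+1}\le2$.

Since $\sum_m(x-z_m)_+=\max_{n\ge0}\sum_{m\le n}(x-z_m)$, it follows that within the rows
$$|u(x+\tau)-u(x)|\le2.\tag{9}$$

*Step 4: selection.* Let $\bar u(x)$ be the mean of $u$ over $[x,x+L^4]$. Number all midpoints $z_m$ along the line. Between consecutive midpoints, $\bar u$ changes by at most $4/L\le\frac14$.

There is a sample point on each side of $z_m$, at a distance between $\frac14$ and $\frac12$. Select one of these, $y_m$, on the side that opposes the accumulated error. This keeps
$$\Big|\sum_{i\le m}(y_i-z_i)-\bar u(z_m)+\bar u(z_1)\Big|\le1 .$$
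Consequently
$$\sum_m\big[(x-y_m)_+-(x-z_m)_+\big]=\bar u(z_1)-\bar u(x)+O(1).$$
The selected counting measure is thus $\lambda\,dx+D^2\tilde u$, where $\tilde u$ is continuous and $\tilde u=u-\bar u+O(1)$.

Let the stretched width $\sigma'=\Lambda\sigma$ be $\tau$ times a common denominator of the $a_l$. For $x\in\Lambda U$,
$$\Sigma_1(x)=\frac1{\sigma'}\sum_lc_l\tilde u(x-\sigma'a_l)+\frac1{\sigma'^2}\int\psi_2\Big(\frac{x-t}{\sigma'}\Big)\tilde u(t)\,dt .$$
Since $D^2\psi$ is odd, $\sum c_l=0$, and the sum is $O(1)$ by (9). Since $\psi_2$ has bounded variation, the integral is $O(L^6+\sigma')$. Hence $\Sigma_1=O(1/\sigma')$.

Each top container holds exactly $\lambda L$ selected points, so $\Sigma_n=\lambda\sigma'\int t^n\chi(t)\,dt+O(L)$. By (2), the error is at most $C\sigma(k\sigma)^{-2}+C\sigma^\alpha$. As $\sigma\asymp k^{-2/(1+\alpha)}$, the result follows. ∎

For the lower bounds we use a test function that forces the width to be small.

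**Lemma 7.** *There is $\gamma>0$ such that, for each small $\varepsilon>0$, some $f_\varepsilon\in W_\alpha$ has the following properties. It equals $\gamma x$ on $[0,1]$ and is nonpositive on $[-1,0]$. Moreover, $\|F_{\mathcal R,\sigma}f_\varepsilon-f_\varepsilon\|_U\le\varepsilon$ implies $\sigma\le C\varepsilon^{1/\alpha}$.*

**Proof.** Fix a smooth nondecreasing $f_0$ with $2f_0\in W_\alpha$, equal to $\gamma x$ on $[0,1]$ and to a negative constant on $[-1,-b/4]$. Fix a smooth $\zeta$ supported in $I$, with $|\zeta|\le1$, $\zeta(-\frac12)=1$ and $\zeta(\frac12)=-1$. Put
$$f_\varepsilon(x)=f_0(x)+2\varepsilon\,\zeta((x+b/2)/w),\qquad w=C\varepsilon^{1/\alpha},$$
with $C$ large enough that $f_\varepsilon\in W_\alpha$.

Let $g=f_\varepsilon-f_0(-1)$. Let $N_+$ and $N_-$ be the numerators of (1) for the positive and negative parts of $g$. Put $x'=-(b+w)/2$ and $x''=-(b-w)/2$, so that $g(x')=2\varepsilon$ and $g(x'')=-2\varepsilon$. The error bound and $N_-\le2\varepsilon\Sigma_0$ give
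$$N_-(x')\le N_+(x'),\qquad N_+(x'')\le\tfrac12N_-(x''),\qquad N_-(x'')>0.$$

Suppose that $w/\sigma$ is small enough. For points within $w$ of $-b/2$, the weights at $x'$ and $x''$ then differ by a factor at most $\frac43$. Every other point with $g\ne0$ has $g>0$ and lies to the right of $x''$, so its weight at $x'$ is no larger than at $x''$. Hence
$$N_-(x'')\le\tfrac43N_-(x')\le\tfrac43N_+(x')\le\tfrac{16}9N_+(x'')\le\tfrac89N_-(x''),$$
a contradiction. ∎

**Theorem 8.** *Under the assumptions of Section 2, the following hold eventually.*

1. *If $\chi$ has order $r$, then $E_k^-(\chi)\ge ck^{-r\alpha/(r+\alpha-1)}$.*
2. *$E_k^-(\chi_L)\ge c(\log k/k)^{3\alpha/(2+\alpha)}$.*
3. *$E_k^-(\chi_G)\ge c((\log k)^{3/2}/k)^\alpha$.*
4. *$E_k^-(\chi)\ge c(\log k/k)^\alpha$ for every $\chi$. The same bound holds for the worst error on $W_\alpha$ of any method based on the data.*

**Proof.** Let $J$ be the empty interval of Lemma 1(i). Part 4 is the standard gap argument (compare [4]): two opposite bumps of height $c\ell_k^\alpha$ in $J$ both give zero data.

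The other claimed bounds are $o(\ell_k)$. It suffices to bound from below any $\varepsilon\le c\ell_k$ for which some $\mathcal R,\sigma$ approximate $f_\varepsilon$ within $\varepsilon$. By Lemma 7,
$$\sigma\le C\varepsilon^{1/\alpha}\le Ck^{-1/3}.\tag{10}$$

*Part 1.* The denominator is positive on $J$, so $\sigma\ge c\ell_k$. By Lemma 1(ii), at most $Ck\sigma$ rules fire at any point. On $[b/2,b]$ the error equals $\gamma\sigma|\Sigma_1|/\Sigma_0$, so there
$$|\Sigma_1|\le Ck\varepsilon.\tag{11}$$
We shall find a singularity of $\Sigma_1$ that the other rules cannot cancel.

Put $w=c_0/k$, with $c_0$ small. Join two indices $i\ne j$ if
$$|x_i-x_j-\sigma(a_l-a_{l'})|\le w\quad\text{for some }l,l'.$$
Eventually, for all $\sigma\le1$ at once, this graph has no simple path with $n=\lceil5\log k\rceil$ edges. Indeed, after replacing $w$ by $2w$, it suffices to treat a grid of $O(k)$ values of $\sigma$. For each value, the expected number of such paths is at most $k(4p^2h_1c_0)^n\le ke^{-n}$.

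Some retained point lies within $C\sigma$ of $3b/4$. Its component in the graph induced on $\mathcal R$ lies within $C\sigma\log k=o(1)$ of $3b/4$. Let $x_j$ be the rightmost point of this component, and put $y=x_j+\sigma a_p$. We have
$$D^r\Sigma_1=\sigma^{1-r}\sum_{i\in\mathcal R}\sum_lc_l\delta_{x_i+\sigma a_l}+O(k\sigma^{1-r}).$$
If $|x_i+\sigma a_l-y|\le w$, then $i$ belongs to the component, so $x_i\le x_j$. This gives $\sigma(a_p-a_l)\le w$, and therefore $l=p$. Thus all atoms within $w$ of $y$ have the same sign.

Test against a smooth nonnegative bump of radius $w$, equal to $1$ at $y$. By (11),
$$|c_p|\sigma^{1-r}\le Cc_0\sigma^{1-r}+Cw^{1-r}k\varepsilon,$$
with $C$ independent of $c_0$. For small $c_0$ we obtain $\varepsilon\ge ck^{-r}\sigma^{1-r}$. Together with (10), this proves part 1.

*Part 2.* On $J$, the Laplace system is a fractional linear function of $e^{2x/\sigma}$. It is nonconstant because $\varepsilon\le c\ell_k$. Let $F_0,\dots,F_3$ be its values at four points of $J$ with spacing $d=\ell_k/3$. Invariance of the cross-ratio gives
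$$\frac{(F_2-F_0)(F_3-F_1)}{(F_1-F_0)(F_3-F_2)}=4\cosh^2(d/\sigma).$$
The target is linear on $J$, so the left side is at most $4+C\varepsilon/d$. Thus $\ell_k^3\le C\varepsilon\sigma^2$, and (10) proves part 2.

*Part 3.* Let $\pi_x$ be the probability measure formed by the normalized weights at $x$, and let $m(x)$ be its mean. The error bound at $b/4$ gives $\pi_{b/4}([b/8,1])\ge b/16$. The measure $\pi_x(dt)$ is proportional to $e^{(x-b/4)t/\sigma^2}\pi_{b/4}(dt)$. Hence, for $x\ge3b/8$,
$$\pi_x([-1,0])\le Ce^{-b^2/(64\sigma^2)}\le\varepsilon.$$
It follows that on $[3b/8,b]$
$$\sigma^2|\Sigma_0'/\Sigma_0|=|m(x)-x|\le C\varepsilon.\tag{12}$$

On the middle third of $J$, $m(x)$ is at distance at least $\ell_k/4$ from all sample points. There $m'=\operatorname{Var}(\pi_x)/\sigma^2\ge\ell_k^2/(16\sigma^2)$. By (12), the mean of $m'$ over that third is at most $2$. So $\sigma\ge\ell_k/6$.

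We may now assume $\varepsilon\le((\log k)^{3/2}/k)^\alpha$, so that $\varepsilon/\sigma\le k^{-c}$. Let $y$ be the midpoint of $J$, and consider the entire function
$$H(z)=\Sigma_0(y+\sigma z)/\Sigma_0(y).$$
By (12), $|H(s)-1|\le k^{-c_1}$ for real $|s|\le\sqrt{\log k}$, with some $c_1\in(0,1)$. Also $|H(s+\mathrm it)|\le e^{t^2/2}H(s)$.

For $R\le\sqrt{\log k}$, the two-constants theorem on the upper and lower half-discs of radius $R$ gives
$$|H(z)-1|\le3e^{R^2/2}k^{-c_1\omega}\qquad(|z|\le R/2),$$
with an absolute $\omega\in(0,1)$. Take $R^2=c_1\omega\log k$. Since $H(0)=1$, Schwarz's lemma yields $|H(z)-1|\le k^{-c}|z|$ on this disc.

Under $\pi_y$, the variable $(x_i-y)/\sigma$ has characteristic function $e^{-t^2/2}H(\mathrm it)$. By Esseen's smoothing inequality, its distribution function is within $C/R$ of the standard normal one. But it puts no mass on the centred interval of length $\ell_k/\sigma\le6$. Therefore $\sigma\ge c\ell_k\sqrt{\log k}$, and (10) proves part 3. ∎

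For comparison, we record what happens without pruning. The obstruction is the familiar variance caused by random inputs.

**Corollary 9.** *Keep all $k$ rules, use one of the six shapes of [1], and let the widths $\sigma_k$ be deterministic. Then $k$ times the worst error on $U$ over $W_\alpha$ tends to infinity in probability.*

**Proof.** Passing to subsequences leaves three cases.

If $\sigma_k$ is bounded below, Lemma 7 bounds the error below by a constant.

If $k\sigma_k$ is bounded, the error is eventually at least $c\ell_k$. Indeed, parts 1–3 of the last proof show that a smaller error forces $\sigma_k\ge c\ell_k$.

Otherwise $\sigma_k\to0$ and $k\sigma_k\to\infty$. Then $\Sigma_1(0)$ is a sum of independent, uniformly bounded variables whose total variance tends to infinity. By the Berry–Esseen theorem, $|\Sigma_1(0)|\to\infty$ in probability, whereas $\mathbb E\Sigma_0(0)\le Ck\sigma_k$. For $f(x)=x$, the error at $0$ is $\sigma_k|\Sigma_1(0)|/\Sigma_0(0)$, and the claim follows. ∎

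## 5. Examples

**Example 1.** Differentiating $\psi$ gives the order of each compactly supported shape.

| Shape | $r$ | Atomic part of $D^r\psi$ |
|---|---|---|
| Triangular | 2 | $\delta_1-\delta_{-1}$ |
| Parabolic | 2 | $\frac32(\delta_1-\delta_{-1})$ |
| Trapezoidal | 2 | $2(\delta_1-\delta_{-1})-(\delta_{1/2}-\delta_{-1/2})$ |
| Spline | 3 | $\frac83(\delta_{3/4}+\delta_{-3/4}-\delta_{3/2}-\delta_{-3/2})$ |

Theorem 6 applies to the first three. For the Laplace shape, $D^3\psi$ is $-2\delta_0$ plus an integrable function, as Theorem 5 requires.

**Example 2.** Theorems 5, 6 and 8 give the following almost sure orders, for both $E_k^-$ and $E_k^+$.

| Shape | $1<\alpha\le2$ | $\alpha=2$ |
|---|---|---|
| Triangular, parabolic, trapezoidal | $k^{-2\alpha/(1+\alpha)}$ | $k^{-4/3}$ |
| Laplace | $(\log k/k)^{3\alpha/(2+\alpha)}$ | $(\log k/k)^{3/2}$ |
| Spline | between $k^{-3\alpha/(2+\alpha)}$ and the Laplace order | between $k^{-3/2}$ and $(\log k/k)^{3/2}$ |
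| Gaussian | $((\log k)^{3/2}/k)^\alpha$ | $(\log k)^3/k^2$ |
| Band-limited $\chi_B$ | $(\log k/k)^\alpha$ | $(\log k/k)^2$ |

The exponent is set by the smoothness of $u\chi(u)$ rather than that of $\chi$. This is why the Laplace shape, whose only corner is at its centre, does better than the triangular one.

## 6. Conclusion

For noiseless random data and interior uniform error on $W_\alpha$, discarding rules improves the order of a kernel fuzzy system by a power of $k$. The six shapes of [1] then fall into three classes of exponents, and a band-limited shape matches the best order available to any method.

The logarithmic factor for the spline remains undetermined. The constants in the constructions are large, and Theorem 4 is an existence result for which we give no efficient algorithm.
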